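\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Id}{\mathbbm{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CQ}{C_{\mathrm{Q}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\flag}{|{\bot}\rangle\langle{\bot}|}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Discontinuity and Superactivation of the\\ Quantum Capacity of Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the quantum capacity of a memoryless relay channel is not a continuous function of the channel, even in fixed finite dimensions. For every integer $K\ge1$ we construct an affine family of relay channels whose capacity equals $K$ when an erasure probability is below $1/2$, and equals $0$ otherwise. In the zero-capacity range, $\Theta(\log(1/\varepsilon))$ EPR pairs, shared once between the sender and the relay, are necessary and sufficient to approach rate $K$ with error $\varepsilon$ as the block length grows. Hence, entanglement that a relay protocol recycles cannot always be dispensed with. We then determine which finite-dimensional links from the sender to the relay can increase the capacity of some relay channel: exactly those that are not entanglement breaking. Each such link, used in parallel with a suitable relay channel of zero capacity, yields an arbitrarily large capacity. Moreover, a number of link uses that depends on the target error, but not on the block length, raises the capacity of a suitable relay channel from an arbitrarily small value to an arbitrarily large one. The small value can be taken to be zero if the link is not antidegradable. All results concern a strictly causal relay with quantum memory, without feedback or free classical communication.
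\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum signals cannot be amplified, so a long quantum link needs intermediate stations that process what they receive coherently. The basic information-theoretic model of such a station is the three-terminal relay channel \cite{vdM,CEG}. Pereg \cite{Pereg} introduced its fully quantum version for classical messages, and Ilin and Pereg \cite{IP} posed the problem of sending quantum information through it. Later work gives exact capacities for particular quantum relay models \cite{IP2} and studies sender--relay entanglement over classical relay channels \cite{MP}. What separates the model of \cite{IP} from a chain of independent links is that the sender and the relay feed the same channel. The channel can therefore respond to entanglement between their inputs.

Two questions arise from \cite{IP}. The first concerns recycling. The block Markov schemes there consume entanglement in each block and produce entanglement for the next one, and unassisted rates are obtained by letting the entanglement rates tend to zero. For a point-to-point channel this kind of step is justified \cite{DHW}. Is it justified when the entanglement is shared with a relay? The second question is stated in the conclusion of \cite{IP}: how is relaying related to superactivation?

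Earlier results suggest that a negligible resource should have a negligible effect. Leung and Smith \cite{LS} proved that the quantum capacity of a finite-dimensional point-to-point channel is continuous in the channel. Karumanchi, Mancini, Winter, and Yang \cite{KMWY} extended this to channels with a passive helper, that is, a relay that transmits but receives nothing. The discontinuities that we know of in quantum Shannon theory involve infinite dimensions \cite{LS}, zero error \cite{ABBN}, or a jammer \cite{BN}. The closest classical phenomena are Ahlswede's dichotomy for arbitrarily varying channels \cite{Ahlswede}, and the effect of a single bit on a network with several senders under the maximal error criterion \cite{LE}. None of these features is present in our setting.

Superactivation was discovered by Smith and Yard \cite{SY}, who found two point-to-point channels of zero quantum capacity that can be used together at a positive rate. Further examples appear in \cite{BOS,KMWY,ZW}, and Winter and Yang \cite{WY} studied the most that a channel can contribute when it is combined with another one. Separately, every entangled state is known to give an advantage in some one-shot task \cite{Masanes,PW}. Those results do not address transmission rates with vanishing error.

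In this work we answer the first question in the negative, and we answer the second for links from the sender to the relay. Write $\CQ$ for the unassisted quantum capacity. For every integer $K\ge1$ we give an affine family of finite-dimensional relay channels $\cN_p$ such that
\begin{equation}\label{eq:step}
\CQ(\cN_p)=\begin{cases}K, & 0\le p<1/2,\\ 0, & 1/2\le p\le1.\end{cases}
\end{equation}
The sender's input has only $K+O(\log K)$ qubits, so the jump is almost as large as the dimensions allow. For $p\ge1/2$ the full rate is restored by a number of EPR pairs that depends on the target error and not on the block length.

We then replace the EPR pairs by an arbitrary finite-dimensional channel $\cL$ from the sender to the relay, and prove that
\begin{multline}\label{eq:iff}
\CQ(\cN)=0<\CQ(\cN\otimes\cL)\ \text{ for some relay channel }\cN\\
\Longleftrightarrow\quad \cL\text{ is not entanglement breaking}.
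\end{multline}
This covers links that are both antidegradable and PPT, so neither standard reason for zero capacity protects a link from activation by a relay channel. The same condition decides whether a \emph{bounded} number of uses of $\cL$ can increase the capacity of some relay channel. In that version the increase is from at most $\delta$ to at least $K$, for any $\delta>0$ and $K$. It is from exactly zero if $\cL$ is not antidegradable.

Our channels test the joint input of the sender and the relay, and forward a payload only if the test accepts. Channels that reward a correlated input were used in \cite{LALS}. Our converses build on the cloning argument of Bennett, DiVincenzo, and Smolin \cite{BDS}, and on the extendible channels of Kaur, Das, Wilde, and Winter \cite{KDWW}. The main new ingredient is a test that only a bounded number of copies of the relay can pass at once, and whose reward replenishes the entanglement that it consumes. For \eqref{eq:iff} we also construct a second copy of the receiver by a coupling that depends on the relay's strategy. Many-copy tests are obtained from entanglement witnesses by martingale bounds, as in \cite{Dirkse}, and errors are kept from spreading by von Neumann's multiplexing method \cite{vN}.

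Sections~\ref{sec:prelim} and~\ref{sec:coding} fix the notation and the coding model. Section~\ref{sec:main} states the results, Section~\ref{sec:interp} explains the mechanism, and Section~\ref{sec:example} works out the smallest example. Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

\section{Preliminaries and Notation}\label{sec:prelim}

All systems are finite-dimensional, $|A|$ is the dimension of $A$, and logarithms are to base two. The coherent information is $I(R\rangle B)=H(B)-H(RB)$. It is convex in the state and cannot be increased by processing $B$. We write $\Phi$ for the projector onto the standard maximally entangled state.

The erasure channel is $\cE^{(p)}(\omega)=(1-p)\omega+p\Tr(\omega)\flag$, where the flag $|{\bot}\rangle$ is orthogonal to the input space. On $m$ qubits its quantum capacity is $m\max\{0,1-2p\}$, and for $p\le1/2$ this is the coherent information of a maximally entangled input \cite{BDS}.

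A state $\rho_{XY}$ is \emph{$r$-extendible} if some state on $XY^{(1)}\cdots Y^{(r)}$ has marginal $\rho$ on $XY^{(j)}$ for every $j$. A channel $\cL_{S\to S'}$ is $r$-extendible if some channel with $r$ outputs has $\cL$ as each of its marginals. Equivalently, its Choi state $(\id\otimes\cL)(\Phi_{\bar SS})$ is $r$-extendible. A channel is antidegradable exactly when it is $2$-extendible. A channel is \emph{entanglement breaking} if its Choi state is separable, or equivalently if it has the form $\cL(\omega)=\sum_x\Tr(\Lambda_x\omega)\tau_x$ for a POVM $\{\Lambda_x\}$ and states $\tau_x$ \cite{HSR}. A state that is $r$-extendible for every $r$ is separable \cite{DPS}.

A \emph{relay channel} is a completely positive trace-preserving map $\cN_{AD\to BE}$. The sender, Alice, supplies $A$. The relay supplies $D$ and receives $E$. The destination, Bob, receives $B$. The channel is memoryless.

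\section{Coding Scheme}\label{sec:coding}

We use the model of \cite{IP}, and allow the relay a quantum memory of any finite size. A $(2^{nQ},n)$ code consists of the following.
\begin{itemize}
\item An encoder $\mathcal F_{M\to A^n}$, with $|M|\ge2^{nQ}$.
\item A \emph{relay strategy} $\Gamma$, which is a sequence of channels $\Gamma^{(i)}_{E_{i-1}V_{i-1}\to D_iV_i}$ for $1\le i\le n$. Here $V_i$ is the memory, and $E_0,V_0$ are trivial.
\item A decoder $\mathcal P_{B^n\to\hat M}$.
\end{itemize}
At time $i$ the relay applies $\Gamma^{(i)}$, and then $\cN$ acts on $A_iD_i$. After the relay's final systems are discarded, the strategy induces a point-to-point channel $\cN^\Gamma_{A^n\to B^n}$. The error of the code is
\begin{equation}
\tfrac12\big\|\mathcal P\circ\cN^\Gamma\circ\mathcal F-\id\big\|_\diamond .
\end{equation}
A rate $Q$ is achievable if for all $\varepsilon,\delta>0$ and all large $n$ there is a $(2^{n(Q-\delta)},n)$ code with error at most $\varepsilon$. The capacity $\CQ(\cN)$ is the supremum of the achievable rates. There is no feedback and no free classical communication. Our converses use only a maximally entangled message, so they also apply to the entanglement-generation capacity of \cite{IP}.

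A \emph{link} is a channel $\cL_{S\to S'}$ from Alice to the relay. It can be supplied in two ways.

\emph{Parallel use.} The product $\cN\otimes\cL$ is a relay channel in which Alice supplies $AS$ and the relay receives $ES'$.

\emph{Start-up use.} The link is used $k$ times before time $1$ and never again. The encoder produces the inputs $S^k$, and $V_0$ holds the outputs. A rate $Q$ is achievable with start-up if for every $\varepsilon>0$ there is an integer $k(\varepsilon)$ with the following property. For all $\delta>0$ and all large $n$, some $(2^{n(Q-\delta)},n)$ code with $k(\varepsilon)$ link uses has error at most $\varepsilon$. We write $\CQ^{\cL}(\cN)$ for the supremum of these rates. Since $k(\varepsilon)$ does not grow with $n$,
\begin{equation}\label{eq:chain}
\CQ(\cN)\le\CQ^{\cL}(\cN)\le\CQ(\cN\otimes\cL).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Discontinuity}\label{sec:disc}

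Fix an integer $K\ge1$ and set
\begin{equation}\label{eq:params}
t=\lceil\log(2K)\rceil,\quad d=2^t,\quad m=K+t+5,\quad \lambda=\frac d{d+1}.
\end{equation}
Alice's input is $A=XPU$, where the test register $X$ has $t$ qubits, the payload $P$ has $m$ qubits, and $U$ is one qubit. The relay's input is $D=YZ$, where the test register $Y$ has $t$ qubits and $Z$ has $K$ qubits. Define a channel from $XYP$ to the relay by
\begin{equation}\label{eq:gate}
\cG(\omega)=\Tr_{XY}[\lambda\Phi_{XY}\,\omega]+\Tr[(\Id-\lambda\Phi_{XY})\,\omega]\,\flag .
\end{equation}
It measures $\{\lambda\Phi,\Id-\lambda\Phi\}$ on $XY$, delivers $P$ on the first outcome, and erases $P$ on the second. The \emph{first hop} is $\cH_p=\cG\otimes\cE^{(p)}$, where the erasure channel carries $U$ to the relay. The second hop is noiseless:
\begin{equation}
\cN_p=\cH_p\otimes\id_{Z\to B}.
\end{equation}

\begin{theorem}\label{thm:step}
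The channels $\cN_p$ have the following properties.
\begin{enumerate}
\item[(a)] The capacity $\CQ(\cN_p)$ is given by \eqref{eq:step}.
\item[(b)] Let $p\ge1/2$ and $0<\varepsilon<1/2$. Suppose that Alice and the relay share $k$ EPR pairs before time $1$. For some $k=O(\log(1/\varepsilon))$, every rate below $K$ is attained with error at most $\varepsilon$ at all large block lengths. If $2^k<(1-\varepsilon)/\varepsilon$, then the message dimension of a code with error at most $\varepsilon$ is bounded independently of the block length.
\item[(c)] For every channel $\cH_{AY\to E}$ in some neighborhood of $\cH_{1/2}$, we have $\CQ(\cH\otimes\id_{Z\to B})\in\{0,K\}$. Each of the two values is taken on an open set of first hops whose closure contains $\cH_{1/2}$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:step}.

\begin{remark}
Part (c) shows that the jump does not depend on fine tuning of the first hop. Within the neighborhood, every continuous path between the two open sets has a jump of height $K$.
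\end{remark}

\begin{remark}
A maximum of a jointly continuous function over a fixed compact set is continuous in the remaining argument. Hence no single-letter formula of this form, with auxiliary systems of bounded dimension, equals $\CQ$ on all relay channels with the dimensions of $\cN_p$.
\end{remark}

\subsection{Superactivation}

\begin{theorem}\label{thm:super}
Let $\cL$ be a link from Alice to the relay.
\begin{enumerate}
\item[(a)] If $\cL$ is entanglement breaking, then $\CQ(\cN\otimes\cL)=\CQ(\cN)$ for every relay channel $\cN$.
\item[(b)] Otherwise, for every integer $K\ge1$ there is a relay channel $\cN$ with
\begin{equation}
\CQ(\cN)=0\quad\text{and}\quad\CQ(\cN\otimes\cL)\ge K .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:super}. When $\cL$ has zero quantum capacity, part (b) is superactivation. The channel $\cN$ depends on $\cL$, and its output $E$ is trivial. It is therefore a passive-helper channel in the sense of \cite{KMWY}.

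\subsection{Activation by a Bounded Number of Link Uses}

The next result extends the start-up effect of Theorem~\ref{thm:step} from EPR pairs to every link that can carry any entanglement at all.

\begin{theorem}\label{thm:startup}
Let $\cL$ be a link that is not entanglement breaking, let $K\ge1$ be an integer, and let $\delta>0$. There is a relay channel $\cN$, with $|B|=2^{K+1}+1$, such that
\begin{equation}
\CQ(\cN)\le\delta\quad\text{and}\quad\CQ^{\cL}(\cN)\ge K .
\end{equation}
Rate $K$ is attained with error $\varepsilon$ using $O(\log(1/\varepsilon))$ link uses, where the constant depends on $\cL$, $K$, and $\delta$. If $\cL$ is not antidegradable, then $\CQ(\cN)=0$.
\end{theorem}

The proof is given in Appendix~\ref{app:startup}. Together with \eqref{eq:chain} and Theorem~\ref{thm:super}(a), it shows that $\CQ^{\cL}=\CQ$ on all relay channels if and only if $\cL$ is entanglement breaking.

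For an antidegradable link we do not know whether $\delta$ can be replaced by zero in Theorem~\ref{thm:startup}. It can if the network has a fourth terminal. A \emph{helper} supplies an additional input at every channel use and receives no channel output. Without assistance, it may prepare any joint state of its $n$ inputs.

\begin{corollary}\label{cor:helper}
Let $\cL$ be a channel that is not entanglement breaking, and let $K\ge1$ be an integer. There is a memoryless relay channel with a helper whose unassisted quantum capacity is zero, and for which rate $K$ is achievable with $O(\log(1/\varepsilon))$ start-up uses of $\cL$ from Alice to the helper.
\end{corollary}

The proof is given at the end of Appendix~\ref{app:super}.

\subsection{Other Entanglement Topologies}

Among the pairwise resources that involve no feedback, only those between Alice and the relay behave in this way.

\begin{proposition}\label{prop:bob}
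The capacity of a relay channel is unchanged if Bob is given $o(n)$ additional qubits, consisting of systems sent to him by Alice or by the relay, and of his shares of bipartite states held with Alice or with the relay.
\end{proposition}

The proof is given in Appendix~\ref{app:tools}.

\section{Interpretation}\label{sec:interp}

\paragraph{Why the capacity can vanish}
Imagine two copies of the relay, running the same strategy. Alice has only one test register, and entanglement is monogamous. The factor $\lambda$ in \eqref{eq:gate} is the largest for which one measurement can test both copies and never accept both. The payload can then be handed to whichever copy is accepted, and each copy sees exactly the real channel. Anything that Bob could decode, a second Bob could decode too.

\paragraph{Why a few EPR pairs suffice}
The pairs break the symmetry between the copies. With a maximally entangled test input, the payload arrives with probability $\lambda>1/2$. After error correction it carries more qubits than the test has consumed. The surplus holds the message and the entanglement for the next block. The channel thus sustains a supply of entanglement that it cannot create reliably by itself. Any reliable route from Alice to the relay, however slow, starts the process. This is the role of the erasure channel when $p<1/2$.

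\paragraph{Why this is special to quantum messages and to the relay}
Over a classical relay channel with a classical message, a link of $o(n)$ bits from the sender can be removed by keeping only the messages on which the link takes its most frequent value. The same argument, applied to measurement outcomes, removes entanglement-breaking links. It does not apply to a quantum link. A small system held by Bob can be removed for a different reason: Bob never feeds the channel, so discarding that system changes nothing else in the protocol. A small system held by the relay affects every later channel use.

\paragraph{Weak links}
An antidegradable link cannot favor one of two copies of the relay. However, a link that is not entanglement breaking can serve only some finite number $r$ of copies. For Theorem~\ref{thm:startup} we build a test that accepts the link's output but accepts at most $r$ of $J\gg r$ copies. Without start-up, the real relay is then accepted with probability at most $r/J$. With start-up, the channel rewards each acceptance with fresh uses of the same link, and the relay is accepted almost always.

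\section{Example: A Step of One Qubit}\label{sec:example}

Take $K=1$ in \eqref{eq:params}, so that $t=1$, $m=7$, and $\lambda=2/3$. Alice's input has nine qubits, the relay's input has two, and Bob's output has one.

With an EPR pair in the test registers, the payload passes through an erasure channel of capacity $7(2\cdot\frac23-1)=\frac73$. One of these qubits replaces the EPR pair, one carries the message, and the remaining third is slack for coding. Thus $\CQ(\cN_p)=1$ for every $p<1/2$, although the capacity $1-2p$ of the qubit erasure channel tends to zero as $p\uparrow1/2$. At $p=1/2$ we have $\CQ(\cN_p)=0$.

This example bears on the analysis in \cite{IP} in two separate ways. First, rates that are achievable with a vanishing rate of sender--relay entanglement need not be achievable without assistance. Second, the partial decode-forward expression of \cite{IP} is at least $1$ on $\cN_{1/2}$, as one sees by taking their ancilla $A_1$ trivial and $A_2$ maximally entangled with $Z$. As stated, it is therefore not a lower bound for every relay channel. This second issue is unrelated to recycling, since the evaluation does not involve the first hop. We use none of the rate formulas of \cite{IP}.

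Two familiar links illustrate the other theorems. The qubit erasure channel with erasure probability $0.99$ is antidegradable and not entanglement breaking, so Theorem~\ref{thm:super}(b) applies to it. The PPT channel used in \cite{SY} has zero quantum capacity and positive private capacity, so it is not antidegradable. By Theorem~\ref{thm:startup}, a bounded number of uses of this zero-capacity channel lifts a suitable relay channel from zero capacity to any prescribed rate.

\section{Summary and Discussion}\label{sec:summary}

The quantum capacity of a finite-dimensional memoryless relay channel can jump, and a bounded amount of sender--relay entanglement can be worth almost the entire input of the sender. A sender-to-relay link can increase the capacity of some relay channel, whether it is used in parallel or only at start-up, exactly when it is not entanglement breaking. A coding theorem that recycles sender--relay entanglement must therefore also show how the first pairs are obtained.

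Three questions remain. The first is whether a bounded number of uses of an antidegradable link can lift a three-terminal channel from exactly zero capacity. The second is whether the capacity becomes continuous once start-up EPR pairs are allowed. The third is whether a jump occurs for a physical interaction, such as a bosonic relay whose transmitter couples to its own receiver. Our channels were designed for the purpose, and our converses rely on the absence of feedback.

\appendices

\section{Analytic Tools}\label{app:tools}

\subsection{Standard Facts}

\begin{enumerate}
\item[(F1)] The quantum capacity of a point-to-point channel is at least the coherent information of any input \cite{Devetak}. At every rate below capacity there is $c>0$ such that, for all large $\ell$, some code of length $\ell$ has diamond-norm error at most $2^{-c\ell}$ \cite{KeylWerner,KW}. The exponential decay follows by concatenating a fixed good code with one that corrects a constant fraction of errors.
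\item[(F2)] For every rate below $1$ there is $\nu>0$ such that, for all large $n$, some qubit code of length $n$ and at least that rate corrects every pattern of at most $\nu n$ erasures \cite{CRSS}.
\item[(F3)] Let $\zeta_1,\dots,\zeta_k\in[-1,1]$ be random variables and $a>0$. If each has nonpositive conditional mean given the earlier ones, then $\Pr[\sum_l\zeta_l\ge a]\le\exp(-a^2/2k)$. If they are independent, the same bound holds for the probability that their sum is at least $a$ below its mean \cite{Hoeffding,Azuma}.
\end{enumerate}

We also use the following identity. On three systems of dimension $d$, the projectors $\Phi_j=\Phi_{XY^{(j)}}$ satisfy $\Phi_1\Phi_2\Phi_1=\Phi_1/d^2$. Hence
\begin{equation}\label{eq:mono}
\|\Phi_1+\Phi_2\|=1+1/d .
\end{equation}

\subsection{A Multi-Letter Formula}

\begin{lemma}\label{lem:formula}
For every relay channel,
\begin{equation}\label{eq:formula}
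\CQ(\cN)=\sup_{n,\Gamma,\rho}\ \frac1n I(R\rangle B^n),
\end{equation}
where the coherent information is evaluated on $\cN^\Gamma(\rho_{RA^n})$ and $\rho$ may be mixed. In particular, $\CQ$ is lower semicontinuous.
\end{lemma}

\begin{proof}
The relay can repeat $\Gamma$ in successive blocks, resetting its memory each time. This gives independent uses of $\cN^\Gamma$. By convexity a mixed $\rho$ is no better than a pure one, so (F1) gives ``$\ge$''. Conversely, run a code with error $\varepsilon$ on a maximally entangled message. Data processing and the continuity of conditional entropy \cite{Winter} give
\begin{equation}\label{eq:conv}
I(R\rangle B^n)\ge I(R\rangle\hat M)\ge(1-2\varepsilon)\log|M|-2 ,
\end{equation}
which proves ``$\le$''. Each term in \eqref{eq:formula} is continuous in $\cN$, so the supremum is lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bob}]
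Let $G$ denote Bob's additional qubits. The bound \eqref{eq:conv} holds with $B^nG$ in place of $B^n$. Alice and the relay can each prepare their part of the resource locally and discard their part of $G$. This is an unassisted input and strategy with the same state on $RB^n$. Finally,
\[
I(R\rangle B^nG)-I(R\rangle B^n)=I(R;G|B^n)\le2\log|G|=o(n).
\]
The claim follows from Lemma~\ref{lem:formula}.
\end{proof}

\subsection{Copying the Relay}

Following \cite{KDWW}, a \emph{$J$-fold extension} of $\cN_{AD\to BE}$ is a channel $\tilde\cN$ from $AD^{(1)}\cdots D^{(J)}$ to $B^{(1)}E^{(1)}\cdots B^{(J)}E^{(J)}$ with the following property for every $j$. Applying $\tilde\cN$ and keeping only $B^{(j)}E^{(j)}$ is the same map as discarding the other relay inputs and applying $\cN$ to $AD^{(j)}$. Tensor products and mixtures of channels with $J$-fold extensions have $J$-fold extensions.

\begin{lemma}\label{lem:copy}
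Let $\tilde\cN$ be a $J$-fold extension of $\cN$. Run $J$ copies of a relay strategy over $n$ uses of $\tilde\cN$. At every time, the joint state of the reference, Alice's unsent inputs, the $j$th relay, and the $j$th Bob is the same as in the real protocol. This remains true if the real protocol starts from a $J$-extendible state shared by Alice and the relay, and the copies start from its extension. If $J\ge2$, then $\CQ(\cN)=0$.
\end{lemma}

\begin{proof}
The first claim holds initially. The operations of the other relays are trace preserving and act on systems that are traced out. By definition, each use of $\tilde\cN$ acts on the $j$th marginal as $\cN$ does. The first two claims follow by induction on time.

If $J\ge2$, then the state on $RB^n$ is $2$-extendible. Weak monotonicity, $H(R|B^{(1)n})+H(R|B^{(2)n})\ge0$, gives $I(R\rangle B^n)\le0$. Now apply Lemma~\ref{lem:formula}.
\end{proof}

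\section{Proof of Theorem~\ref{thm:step}}\label{app:step}

\subsection{Zero Capacity}

By \eqref{eq:mono}, the operators $\lambda\Phi_1$, $\lambda\Phi_2$, and $\Id-\lambda\Phi_1-\lambda\Phi_2$ form a POVM on $XY^{(1)}Y^{(2)}$. Measure it. Deliver $P$ to relay $j$ on outcome $j\in\{1,2\}$, and give a flag to each relay that does not receive $P$. This is a $2$-fold extension of $\cG$.

For $p\ge1/2$, extend $\cE^{(p)}$ by delivering $U$ to each relay with probability $1-p$, on disjoint events. Extend the second hop by giving each relay its own noiseless channel. Thus $\cN_p$ has a $2$-fold extension, and $\CQ(\cN_p)=0$ by Lemma~\ref{lem:copy}.

\subsection{Recycling}

For a first hop $\cH_{AY\to E}$, let $\mathcal M_{\cH}$ be the channel $P\to E$ obtained by feeding $\Phi$ into $XY$ and a fixed state into $U$.

\begin{lemma}\label{lem:recycle}
Suppose that $\mathcal M_{\cH}$ has quantum capacity greater than $K+t$, and let $\cN=\cH\otimes\id_{Z\to B}$. Then $O(\log(1/\varepsilon))$ initial EPR pairs suffice to attain every rate below $K$ with error at most $\varepsilon$, for all large $n$. Moreover, $\CQ(\cN)\in\{0,K\}$.
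\end{lemma}

\begin{proof}
By (F1) there are $c>0$ and $\ell_0$ such that, for every $\ell\ge\ell_0$, some code for $\mathcal M_{\cH}$ of length $\ell$ carries $K\ell+t(\ell+1)$ qubits with error at most $2^{-c\ell}$.

Divide time into blocks of lengths $\ell_j=\ell_1+j-1$, where $\ell_1\ge\ell_0$, and start with $t\ell_1$ EPR pairs. In block $j$, Alice and the relay put $t\ell_j$ pairs into the test registers. Alice encodes into the payloads $K\ell_j$ message qubits and one half of each of $t\ell_{j+1}$ fresh pairs. The relay decodes at the end of the block. During block $j+1$ it uses the fresh pairs in its test registers and forwards the message qubits through $Z$. This strategy is strictly causal.

If block $j$ is supplied with perfect pairs, then it acts on the payloads as $\mathcal M_{\cH}^{\otimes\ell_j}$. Replace the blocks by their ideal versions one at a time, starting from the first. The total error is at most
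\[
\sum_{j\ge1}2^{-c\ell_j}=\frac{2^{-c\ell_1}}{1-2^{-c}},
\]
which is at most $\varepsilon$ for some $\ell_1=O(\log(1/\varepsilon))$. The last complete block only forwards, and any remaining time is unused. This wastes $O(\sqrt n)$ channel uses, so the rate tends to $K$.

For the last claim, $\CQ(\cN)\le\log|B|=K$. Suppose that $\CQ(\cN)>0$. Take a code for $\cN$, and let the relay keep its outputs $Z$ and run Bob's decoder on them. In this way Alice can share the $t\ell_1$ initial pairs with the relay, with error at most $\varepsilon$, in a number of channel uses independent of $n$. Prefixing this stage gives $\CQ(\cN)=K$. (The prefix argument is the one behind the dichotomy in \cite{Ahlswede}.)
\end{proof}

For $\cH=\cH_p$, the channel $\mathcal M_{\cH}$ erases $P$ with probability $1-\lambda$ and appends a fixed state. Its coherent information on a maximally entangled input is
\begin{equation}\label{eq:slack}
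(2\lambda-1)m=m-\frac{2m}{d+1}>m-5=K+t .
\end{equation}
To check the inequality, note that $2m/(d+1)=14/3$ when $K=1$. When $K\ge2$, we have $d\ge2K$ and $t\le K$, so $2m/(d+1)<m/K\le2+5/K<5$.

Lemma~\ref{lem:recycle} now gives the achievability claim in (b). For $p<1/2$ the relay can decode and forward a positive rate sent through $\cE^{(p)}$. Hence $\CQ(\cN_p)>0$, and the lemma gives $\CQ(\cN_p)=K$. This proves (a).

\subsection{Necessity of the Initial Pairs}

Let $p\ge1/2$, and consider a code that uses $k$ EPR pairs and has error at most $\varepsilon$. Apply \eqref{eq:mono} in dimension $2^k$. Take a top eigenvector of $\Phi_1+\Phi_2$, symmetrize the two relay systems, and average over $u\otimes\bar u\otimes\bar u$ for Haar-random unitaries $u$. The marginal is a $2$-extendible isotropic state $\sigma$ with overlap $(1+2^{-k})/2$ with $\Phi$. An isotropic state commutes with $\Phi$, so
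\[
\sigma\ge\tfrac12(1+2^{-k})\,\Phi .
\]

Run the code on a maximally entangled message, with $\sigma$ in place of the EPR pairs. By linearity and positivity, the final overlap with $\Phi_{R\hat M}$ is at least $\frac12(1+2^{-k})(1-\varepsilon)$. By Lemma~\ref{lem:copy} the final state is $2$-extendible, so \eqref{eq:mono} bounds the same overlap by $\frac12(1+1/|M|)$. Therefore
\[
(1+2^{-k})(1-\varepsilon)\le1+1/|M| .
\]
If $2^k<(1-\varepsilon)/\varepsilon$, the left side exceeds $1$, and $|M|$ is bounded independently of $n$. This completes (b).

\subsection{Stability of the Jump}

Coherent information is continuous. By \eqref{eq:slack} and (F1), Lemma~\ref{lem:recycle} applies throughout an open neighborhood of $\cH_{1/2}$, and there the capacity is $0$ or $K$. The part of the neighborhood where it is positive is open by Lemma~\ref{lem:formula}, and contains $\cH_p$ for $p$ slightly below $1/2$.

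For the value zero, let $\mathcal R(\omega)=\Tr(\omega)\tau$, where $\tau$ is maximally mixed on $E$. If $\mathcal R+\Delta$ is a channel, then $\Tr\circ\Delta=0$, and the map
\[
\omega\mapsto\Tr(\omega)\,\tau\otimes\tau+\Delta(\omega_{AY^{(1)}})\otimes\tau+\tau\otimes\Delta(\omega_{AY^{(2)}})
\]
has the marginals required of a $2$-fold extension. It is completely positive for small $\Delta$, because its first term has a positive definite Choi matrix. Thus $\mathcal R$ is an interior point of the convex set of first hops that have a $2$-fold extension. Since $\cH_{1/2}$ belongs to this set, $(1-s)\cH_{1/2}+s\mathcal R$ is an interior point for every $s\in(0,1]$. On this set the capacity is zero by Lemma~\ref{lem:copy}. This proves (c).\qed

\section{Proof of Theorem~\ref{thm:super}}\label{app:super}

\subsection{Entanglement-Breaking Links}

Let $\cL(\omega)=\sum_x\Tr(\Lambda_x\omega)\tau_x$. Fix an input $\rho_{RA^nS^n}$ and a relay strategy for $\cN\otimes\cL$. The output on $RB^n$ is a mixture over the outcomes $x^n$ of the measurement on $S^n$. Each component is the output of an unassisted protocol for $\cN$. In that protocol Alice prepares the conditional state on $RA^n$, and the relay prepares $\tau_{x_i}$ itself at time $i$. By convexity, some component has coherent information at least that of the mixture. Lemma~\ref{lem:formula} gives $\CQ(\cN\otimes\cL)\le\CQ(\cN)$. The reverse inequality is immediate.

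\subsection{The Channel}

Now let the Choi state $\rho_{\bar SS'}$ of $\cL$ be entangled. Separating it from the separable states gives a Hermitian operator $W$ that has nonpositive expectation on every product state, and satisfies $w=\Tr(W\rho)>0$. Choose informationally complete POVMs $\{\Lambda_x\}$ on $\bar S$ and $\{\Xi_y\}$ on $S'$. After rescaling $W$, we may write
\[
W=\sum_{x,y}c(x,y)\,\Lambda_x\otimes\Xi_y,\qquad c(x,y)\in[-1,1].
\]
Choose $k$ with $\exp(-kw^2/8)\le1/16$, and set $X=\bar S^k$ and $Y=S'^k$. From now on $x$ and $y$ denote strings of length $k$, and $\Lambda_x,\Xi_y$ denote the product POVMs. Define
\begin{equation}
f(x,y)=\begin{cases}3/4, & \sum_{l=1}^k c(x_l,y_l)\ge kw/2,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}

In the channel $\cN$, Alice supplies $XP$, where $P$ has $3kK$ qubits. The relay supplies $Y$ and receives nothing. The channel measures $x$ and $y$, and accepts with probability $f(x,y)$. Bob receives $P$ if it accepts, and a flag otherwise.

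On the input $\rho^{\otimes k}$, (F3) shows that the channel accepts with probability at least $\frac34\cdot\frac{15}{16}>\frac23$. Every $k$ uses of $\cL$ supply one such input. Thus every $k$ uses of $\cN\otimes\cL$ give one use of an erasure channel of capacity at least $3kK/3$, and $\CQ(\cN\otimes\cL)\ge K$.

Consider instead an input $\alpha_X\otimes\beta_Y$, where each factor may be entangled across its own $k$ systems. Measure the $k$ pairs in order. Given the earlier outcomes, the state is still a product across $X$ and $Y$, so $c(x_l,y_l)$ has nonpositive conditional mean. By (F3) the acceptance probability is at most $1/16$. Since $\alpha$ is arbitrary, every distribution of the form $q(y)=\Tr(\beta\,\Xi_y)$ satisfies
\begin{equation}\label{eq:sound}
\sum_x f_q(x)\Lambda_x\le\frac{\Id}{16},\qquad f_q(x):=\sum_yq(y)f(x,y).
\end{equation}

\subsection{A Second Receiver}

Lemma~\ref{lem:copy} is not available here, because two relays that are entangled with Alice might both be accepted. We construct the second receiver directly, using the fact that the relay is independent of Alice. Put
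\[
T_y^1=\sum_xf(x,y)\Lambda_x,\qquad T_y^0=\Id-T_y^1 .
\]

\begin{lemma}\label{lem:couple}
Let $q$ and $q'$ satisfy \eqref{eq:sound}. There is a POVM $\{G^{ss'}_{yy'}\}$ on $X$, with $s,s'\in\{0,1\}$ and $G^{11}_{yy'}=0$, such that
\begin{equation}\label{eq:marg}
\sum_{y',s'}G^{ss'}_{yy'}=q(y)T_y^s,\qquad \sum_{y,s}G^{ss'}_{yy'}=q'(y')T_{y'}^{s'} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Theta=\sum_xf_q(x)f_{q'}(x)\Lambda_x$. By \eqref{eq:sound}, $\Theta\le\Id/16$. Abbreviate $f=f(x,y)$ and $f'=f(x,y')$, and define
\begin{align*}
G^{10}_{yy'}&=q(y)q'(y')\sum_x f\,\big(1-f'+f_{q'}(x)\big)\Lambda_x,\\
G^{01}_{yy'}&=q(y)q'(y')\sum_x f'\big(1-f+f_{q}(x)\big)\Lambda_x,\\
G^{00}_{yy'}&=q(y)q'(y')\Big[\sum_x(1-f)(1-f')\Lambda_x-\Theta\Big].
\end{align*}
The first two operators are positive. The third is positive because $(1-f)(1-f')\ge1/16$. Summing over $y'$ replaces $f'$ by $f_{q'}(x)$. Hence $\sum_{y'}G^{10}_{yy'}=q(y)T_y^1$, and
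\begin{align*}
\sum_{y'}\big(G^{00}_{yy'}+G^{01}_{yy'}\big)
&=q(y)\Big[\sum_x(1-f)\Lambda_x-\Theta+\Theta\Big]\\
&=q(y)T_y^0 .
\end{align*}
The other identity in \eqref{eq:marg} follows by symmetry. Either identity shows that the operators sum to $\Id$.
\end{proof}

Since the relay receives nothing, its strategy is just a state on $Y^n$. Let $q(y^n)$ be the distribution of the $n$ measurement outcomes on that state. Each conditional distribution $q(\cdot\,|y^{i-1})$ comes from a conditional state of $Y_i$, so it satisfies \eqref{eq:sound}. For histories of probability zero, choose any state. The induced channel $\cN^\Gamma$ measures $X^n$ with the POVM
\begin{equation}\label{eq:induced}
\bigotimes_{i=1}^n q(y_i|y^{i-1})\,T_{y_i}^{s_i},
\end{equation}
and delivers $P_i$ exactly when $s_i=1$.

We extend this channel to two receivers. For $i=1,\dots,n$, measure $X_i$ with the POVM of Lemma~\ref{lem:couple} for the distributions $q(\cdot\,|y^{i-1})$ and $q(\cdot\,|y'^{\,i-1})$, where the histories are the earlier outcomes. Deliver $P_i$ to the first receiver if $s_i=1$ and to the second if $s_i'=1$. These events are disjoint. A receiver that does not get $P_i$ gets a flag.

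Sum the joint POVM over $(y_n',s_n')$, then over $(y_{n-1}',s_{n-1}')$, and so on. By \eqref{eq:marg}, each sum leaves a factor that does not depend on the primed history, and the result is \eqref{eq:induced}. The same holds for the second receiver. Hence $\cN^\Gamma$ is $2$-extendible for every $n$ and $\Gamma$. Weak monotonicity and Lemma~\ref{lem:formula} give $\CQ(\cN)=0$.\qed

\subsection{Proof of Corollary~\ref{cor:helper}}

In $\cN_p$, replace the factor $\cE^{(p)}$ by the channel just constructed, with three changes. Its payload is one qubit, its input $Y$ comes from the helper, and its output goes to the relay.

Without assistance, the $n$ uses of this factor form a $2$-extendible channel from Alice to the relay, as shown above. This channel does not depend on what the relay does. Apply its extension before time $1$, and hand the outputs to two copies of the relay at the proper times. Extend the other factors as in Appendix~\ref{app:step}. As in Lemma~\ref{lem:copy}, the state on $RB^n$ is $2$-extendible, and \eqref{eq:conv} shows that the capacity is zero.

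With assistance, every $k$ uses of $\cL$ provide one use of a qubit erasure channel from Alice to the relay, with erasure probability below $1/3$. By (F1), $O(\log(1/\varepsilon))$ such uses deliver the $O(\log(1/\varepsilon))$ EPR pairs required by Lemma~\ref{lem:recycle}, with error at most $\varepsilon$. The scheme of that lemma then attains rate $K$.\qed

\section{Proof of Theorem~\ref{thm:startup}}\label{app:startup}

\subsection{A Test That Few Copies Can Pass}

The Choi state $\rho_{\bar SS'}$ of $\cL$ is entangled, so there is a largest integer $r\ge1$ for which it is $r$-extendible. The link is antidegradable exactly when $r\ge2$.

The $(r+1)$-extendible states form a compact convex set that does not contain $\rho$. Hence there is a Hermitian $W$ with $\|W\|\le1$ and $w=\Tr(W\rho)>0$, whose expectation on that set is nonpositive. For any state on $\bar SS'^{(1)}\cdots S'^{(r+1)}$, the average of its $r+1$ bipartite marginals is $(r+1)$-extendible, by symmetrization. Therefore
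\begin{equation}\label{eq:witness}
\sum_{j=1}^{r+1}W_{\bar SS'^{(j)}}\le0 .
\end{equation}
Fix an integer $J\ge\max\{r+1,\ r(K+1)/\delta\}$, and put $\beta=w/8$.

\begin{lemma}\label{lem:test}
For every $k$ there is a test $0\le T\le\Id$ on $X=\bar S^k$ and $Y=S'^k$ with the following properties, where $\xi_k\to0$ as $k\to\infty$.
\begin{enumerate}
\item[(i)] If the input is a product over the $k$ pairs, and at most $\beta k$ of its factors differ from $\rho$, then the test rejects with probability at most $\xi_k$.
\item[(ii)] There is a POVM $\{G_\Omega\}$ on $XY^{(1)}\cdots Y^{(J)}$, indexed by the sets $\Omega\subseteq\{1,\dots,J\}$ with $|\Omega|\le r$, such that $\sum_{\Omega\ni j}G_\Omega=T_{XY^{(j)}}$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first define a test $T^0$. Independently for each pair, with probability $1/J$ measure $\{(\Id\pm W)/2\}$ and score $\pm1$, and otherwise score $0$. Accept if the total score is at least $kw/(2J)$. Let
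\[
\eta=\exp\big(-kw^2/(32J^2)\big).
\]
For an input as in (i), the scores are independent. The mean of their sum is at least $k((1-\beta)w-\beta)/J\ge3kw/(4J)$. By (F3), $T^0$ rejects with probability at most $\eta$.

Next, test $J$ relays together. For each $l\le k$, choose one relay uniformly at random, measure $\{(\Id\pm W)/2\}$ on Alice's $l$th system and that relay's $l$th system, and credit the score to that relay. Let $G^0_\Omega$ be the POVM element for the event that $\Omega$ is the set of relays reaching the threshold. By construction, $\sum_{\Omega\ni j}G^0_\Omega=T^0_{XY^{(j)}}$.

Fix a set of $r+1$ relays and an arbitrary input state. By \eqref{eq:witness}, the score credited to this set at step $l$ has nonpositive conditional mean. If all its members reach the threshold, their combined score is at least $(r+1)kw/(2J)\ge kw/J$. By (F3), this has probability at most $\eta$. A union bound gives the operator inequality
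\[
G^{\rm bad}:=\sum_{|\Omega|>r}G^0_\Omega\le2^J\eta\,\Id .
\]

We remove this event exactly. Let $\kappa=(1+J2^J\eta)^{-1}$ and $T=\kappa T^0$. For $2\le|\Omega|\le r$, set $G_\Omega=\kappa G^0_\Omega$. For singletons, set
\[
G_{\{j\}}=\kappa\Big(G^0_{\{j\}}+\sum_{\Omega\ni j,\ |\Omega|>r}G^0_\Omega\Big).
\]
These operators sum to at most $\kappa(\Id+JG^{\rm bad})\le\Id$. Let $G_\emptyset$ be the remainder. Then (ii) holds, and (i) holds with $\xi_k=(1+J2^J)\eta$.
\end{proof}

\subsection{The Channel and Its Unassisted Capacity}

Apply (F2) with a rate strictly between $K/(K+1)$ and $1$, and let $\nu$ be the resulting constant. Choose $\gamma>0$, and then $k$, so that
\begin{equation}\label{eq:choice}
\gamma\le\min\{\nu/3,\ 4^{-1/\beta}\},\qquad 2^{-k}+\xi_k\le\frac{\gamma}{2\mathrm e}.
\end{equation}
In the channel $\cN$, Alice supplies $XS^{2k}P$, where $P$ has $K+1$ qubits, and the relay supplies $Y$. The channel measures $\{T,\Id-T\}$ on $XY$. If the test accepts, the relay receives the output of $\cL^{\otimes2k}$ on $S^{2k}$, and Bob receives $P$. Otherwise both receive flags.

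The channel $\Tr_B\circ\,\cN$ has a $J$-fold extension. Measure $\{G_\Omega\}$, and apply an $r$-output extension of $\cL$ to each of the $2k$ inputs. Give one output of each to every relay in $\Omega$, and give flags to the other relays. This is possible because $|\Omega|\le r$, and the marginals are correct by Lemma~\ref{lem:test}(ii).

Fix any input and relay strategy. At each time, at most $r$ of the $J$ copies are accepted. By Lemma~\ref{lem:copy}, each copy is accepted with the same probability as the real relay. That probability is therefore at most $r/J$.

The real state on $RB^n$ is block diagonal in the acceptance pattern, which Bob can read. Its coherent information is thus the average over the patterns. A pattern with $a$ acceptances contributes at most $a(K+1)$. By Lemma~\ref{lem:formula},
\[
\CQ(\cN)\le(K+1)\,r/J\le\delta .
\]
If $\cL$ is not antidegradable, then $r=1$. The extension can then also deliver $P$ to the Bob of the single accepted relay, if there is one, and flags to the other Bobs. This is a $J$-fold extension of $\cN$ itself, so $\CQ(\cN)=0$ by Lemma~\ref{lem:copy}.

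\subsection{Achievability with Start-Up}

Given $0<\varepsilon<1$, let $m_0=\lceil\gamma^{-1}\log(2/\varepsilon)\rceil$. Divide time into blocks $g=0,1,\dots$ of lengths $m_g=2^gm_0$. Before block $g$, Alice and the relay hold a pool of $km_g$ pairs $\bar SS'$. The first pool is in the state $\rho^{\otimes km_0}$. It is prepared with $km_0=O(\log(1/\varepsilon))$ uses of $\cL$.

In block $g$, a permutation $\pi_g$ distributes the pool among the $m_g$ tests, with $k$ pairs for each. At each channel use, Alice feeds $S^{2k}$ with halves of fresh maximally entangled states and keeps the other halves. If the test accepts, this creates $2k$ \emph{good} pairs in the state $\rho$. If it rejects, the relay substitutes a fixed state for each missing system, which gives $2k$ \emph{bad} pairs. These $2km_g=km_{g+1}$ pairs form the next pool. Alice does not need to know which pairs are good. Given all earlier test outcomes, the pool is a product over its pairs, and it is independent of the payloads.

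For the analysis, choose the permutations independently and uniformly. Consider a block of length $m$, and condition on a history in which at most a fraction $\gamma$ of its pool is bad. Call a test \emph{spoiled} if more than $\beta k$ of its pairs are bad. Any $s$ specified positions all hold bad pairs with probability at most $\gamma^s$, since the pairs are drawn without replacement. Each test has at most $2^k$ subsets of positions. Hence any $i$ specified tests are all spoiled with probability at most
\[
\big(2^k\gamma^{\beta k}\big)^i\le2^{-ki},
\]
by \eqref{eq:choice}. Given the permutation, the tests are independent, and each unspoiled test rejects with probability at most $\xi_k$. So any $j$ specified tests all reject with probability at most
\[
\sum_{i=0}^j\binom ji2^{-ki}\xi_k^{\,j-i}=(2^{-k}+\xi_k)^j\le\Big(\frac{\gamma}{2\mathrm e}\Big)^j .
\]
Take $j=\lceil\gamma m\rceil$, and use $\binom mj\le(\mathrm e/\gamma)^j$. The block has $\gamma m$ or more rejections with probability at most $2^{-\gamma m}$. If it has fewer, then at most a fraction $\gamma$ of the next pool is bad.

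By induction, every block $g$ has fewer than $\gamma m_g$ rejections, except with probability at most
\[
\sum_{g\ge0}2^{-\gamma m_02^g}\le2\cdot2^{-\gamma m_0}\le\varepsilon .
\]
For $n\ge m_0$, the blocks that have begun by time $n$ have total length at most $2n+m_0\le3n$. Thus at most $3\gamma n\le\nu n$ of the first $n$ payloads are erased, except with probability $\varepsilon$. By averaging, some fixed choice of the permutations has the same property.

Finally, Alice encodes her message into the payloads with $K+1$ parallel copies of the code from (F2). The rate exceeds $K$. The erasure pattern is independent of the message, and Bob decodes exactly whenever there are at most $\nu n$ erasures. The error is therefore at most $\varepsilon$, and $\CQ^{\cL}(\cN)\ge K$.\qed

\end{document}
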